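\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\def\natnum{{\mathbb N}}
\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{fact}[thm]{Fact}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}

\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\sm}{\setminus}
\newcommand{\ba}{{\bar a}}

\begin{document}

\title{Classifying Oracles by the Number of Examples They Need to Teach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Classifying Oracles by the Number of Examples They Need to Teach}
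\institute{}
\maketitle

\begin{abstract}
A uniformly r.e.\ family may have small teaching sets that no algorithm can
find. This paper asks how many examples a collusion-free teacher needs when it
must be computable from a given oracle $X$, and answers the question for every
$X$, up to additive terms. For families with a teaching sequence of length
$n\geq 2$ and order $d$, the worst case is (1) infinite if $X$ does not compute
$\emptyset''$, (2) between $nd-1$ and $nd+\sqrt{8n}$ if $X$ computes
$\emptyset''$ but is not of PA degree over it, and (3) between $d$ and $d+2$ if
$X$ is of PA degree over $\emptyset''$. Uniformly recursive families obey the
same trichotomy one jump lower. We also obtain a single uniformly r.e.\ family
of positive recursive teaching dimension $1$ that an oracle can teach with
boundedly many examples if and only if it is of PA degree over $\emptyset''$.
\end{abstract}

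\section{Introduction}

A recurring question in computational learning theory is how much of a
combinatorial guarantee survives when the participants have to be algorithms.
Finite VC dimension, for instance, does not ensure that a class has a computable
PAC learner \cite{agarwal20,dellerose23}, and similar gaps occur in online
learning \cite{hasrati23}. In graph theory the corresponding question has
quantitative answers. Bean \cite{bean76} constructed a $3$-colourable recursive
graph that has no recursive colouring with finitely many colours. Schmerl
\cite{schmerl80} showed that a $k$-colourable graph which is highly recursive
can be coloured recursively with $2k-1$ colours, and in general with no fewer.

In algorithmic teaching the resource to be counted is the number of labelled
examples. The \emph{recursive teaching} model \cite{zilles11} takes a family
apart in rounds, removing in each round some sets that a few examples
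distinguish from all other remaining sets. The resulting \emph{teaching
sequence} has a length, which is the number of rounds, and an order, which is
the largest number of examples used. Beros, Gao and Zilles \cite{bgz16} located
several teachability properties of uniformly r.e.\ families in the arithmetical
hierarchy. They showed that recognising a teaching set is already a
$\Pi^0_2$-complete problem, and they studied a partly effective model in which
the teaching sequence is itself uniformly r.e.

A teacher, however, does not have to recognise teaching sets or to find a
teaching sequence. It only has to produce examples that work, and it may be
willing to use a few more of them, or a different protocol. This suggests the
question studied here: \emph{how many additional examples make up for a lack of
computational power?} We allow every protocol that is collusion-free in the
sense of Goldman and Mathias \cite{gm96}, and we require the teacher to be
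recursive in an oracle $X$. For uniformly r.e.\ families with a teaching
sequence of length $n\geq 2$ and order $d$, the oracles fall into three classes
(Theorem~\ref{thm:main}). If $X$ does not compute $\emptyset''$, then no finite
number of examples is enough, even for $n=2$ and $d=1$. If $X$ is of PA degree
over $\emptyset''$, then $d+2$ examples are enough, whatever the length. Every
other oracle needs $nd+O(\sqrt n)$ examples in the worst case. Such an oracle
pays the \emph{sum} of the costs of the rounds, where an unrestricted teacher
pays their \emph{maximum}.

To our knowledge this question has not been considered before. Teachers subject
to computational restrictions were studied by Jackson and Tomkins \cite{jt92},
by Goldman and Mathias \cite{gm96} and, with the total size of the examples as
the measure, by Telle, Hern\'andez-Orallo and Ferri \cite{telle19}. Beros and de
la Higuera \cite{bh15} compared teachers and oracles as aids to an efficient
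learner, and Caro \cite{caro21} gave further undecidability results for the
teaching dimension. Our way of passing from finite games to Turing degrees
follows Schmerl \cite{schmerl00} and Harris \cite{harris17}. Most of the work
lies in the teaching strategies, in the games that match them, and in realising
a game directed by $\emptyset''$ inside a uniformly r.e.\ family.

For learning theory, the results show that the length of a teaching sequence,
which the recursive teaching dimension ignores, governs the cost of effective
teaching. For computability theory, they give a natural problem whose solutions
require exactly the PA degrees over $\emptyset''$ (Corollary~\ref{cor:single}).
They also show that the partly effective model of \cite{bgz16} can cost
arbitrarily more than the unrestricted one (Corollary~\ref{cor:ure}).

\section{Preliminaries}

Unexplained notation is as in Rogers \cite{rogers}. A \emph{u.r.e.\ numbering}
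of a family $\cL$ of subsets of $\natnum=\{0,1,\ldots\}$ is a list
$L_0,L_1,\ldots$ of its members, possibly with repetitions, such that
$\{\langle i,x\rangle: x\in L_i\}$ is r.e. The numbering is \emph{uniformly
recursive} if this set is recursive. A family is u.r.e.\ (uniformly recursive)
if it has a numbering of that kind. In the constructions, points with different
names, such as $p_{\rho,s}$, $z_\rho$ and $\bot$, are different natural numbers
under a fixed effective coding.

A set $X$ is \emph{PA over} $A$ if it computes an infinite path through every
infinite $A$-recursive binary tree. No set is PA over itself. We use the
following standard facts. Part {\sc (ii)} is the relativised form of results of
Jockusch and Soare \cite{js72} and of Friedberg
\cite[Theorem~5]{jockusch89}; see also \cite{dhs15}.

\begin{fact}\label{fact:pa}
\begin{enumerate}[{\sc (i)}]
\item If $X$ is PA over $A$, then $A\leq_T X$, and $X$ computes an infinite path
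through every infinite $A$-recursive, $A$-recursively bounded tree.
\item If $A\leq_T X$ and $X$ is not PA over $A$, then for every bounded total
$X$-recursive function $g$ there is an $a$ with
$\varphi^A_a(a){\downarrow}=g(a)$.
\end{enumerate}
\end{fact}

\noindent The lower bounds require a teacher to be outguessed several times in a
row. The next lemma says that this is possible as soon as it is possible once.
It is a variant of Schmerl's prediction lemma \cite{schmerl00,harris17}, and its
proof is in the style of Friedberg's argument.

\begin{lem}\label{lem:predict}
Let $\Gamma\subseteq\natnum$, and let $Q\subseteq\natnum\times\Gamma$ be an
$X$-r.e.\ relation such that for every total $X$-recursive
$g:\natnum\to\Gamma$ there is an $a$ with $Q(a,g(a))$. Let $f_0,\ldots,f_{R-1}$
be partial $X$-recursive functions from $\natnum^R$ to $\Gamma$. Call
$\ba=(a_0,\ldots,a_{R-1})$ \emph{$t$-good} if $f_s(\ba)$ is defined and
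$Q(a_s,f_s(\ba))$ holds for all $s<t$. If each $f_t$ is defined on all $t$-good
tuples, then there is an $R$-good tuple.
\end{lem}

\begin{proof}
We show by induction on $t\leq R$ that every $(a_t,\ldots,a_{R-1})$ is the final
segment of a $t$-good tuple. This is trivial for $t=0$. Assume it for some
$t<R$, and fix $a_{t+1},\ldots,a_{R-1}$. Being $t$-good is an $X$-r.e.\
property. Given $a$, the oracle $X$ can therefore find a $t$-good tuple $\ba$
ending in $(a,a_{t+1},\ldots,a_{R-1})$. Put $g(a)=f_t(\ba)$. Then $g$ is total
and $X$-recursive, so $Q(a,g(a))$ holds for some $a$. The tuple found for this
$a$ is $(t+1)$-good.\qed
\end{proof}

\section{Teaching}

An \emph{example} is an element of $\natnum\times\{+,-\}$, and a \emph{sample}
is a finite set of examples. A set $L$ is \emph{consistent} with a sample if it
contains the points labelled $+$ and none of the points labelled $-$. Otherwise
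the sample \emph{excludes} $L$. A \emph{teaching set} for $L$ with respect to
$\cL$ is a sample that is consistent with $L$ and excludes all other members of
$\cL$. The least size of such a sample is $\TD(L,\cL)$ \cite{gk95,sm91}.

\begin{defn}\cite{zilles11,bgz16}
A \emph{teaching sequence} for $\cL$ is a finite or infinite sequence
$((\cF_0,d_0),(\cF_1,d_1),\ldots)$ in which the $\cF_i$ partition $\cL$ and
\[
d_i=\sup\Big\{\TD\Big(L,\bigcup\nolimits_{j\geq i}\cF_j\Big):L\in\cF_i\Big\}.
\]
Its \emph{length} is the number of its terms and its \emph{order} is
$\sup_i d_i$. The least possible order is the \emph{recursive teaching
dimension} $\RTD(\cL)$. Allowing only positive examples gives $\RTD^+(\cL)$. We
call $\cL$ \emph{$(n,d)$-teachable} if it has a teaching sequence of length at
most $n$ and order at most $d$.
\end{defn}

\noindent When describing a teaching sequence we allow empty $\cF_i$, which are
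understood to be deleted.

Goldman and Mathias \cite{gm96} call a teacher and a learner collusion-free if
the learner identifies the target from every correctly labelled sample that
contains the teacher's sample. Kirkpatrick, Simon and Zilles \cite{ksz19} showed
that a teacher belongs to such a pair exactly when it has the non-clashing
property of Kuzmin and Warmuth \cite{kw07}. We build this property into the
definition.

\begin{defn}
A \emph{teacher} for a numbering $L_0,L_1,\ldots$ assigns to each index $i$ a
sample $T(i)$ consistent with $L_i$, in such a way that there is no
\emph{clash}: whenever $L_i\neq L_j$, either $T(i)$ excludes $L_j$ or $T(j)$
excludes $L_i$. The \emph{order} of $T$ is $\sup_i|T(i)|$. For a u.r.e.\ family
$\cL$, let $\NCTD^X(\cL)$ be the least order of an $X$-recursive teacher for
some u.r.e.\ numbering of $\cL$, or $\infty$ if there is none of finite order.
Here samples are given by canonical indices. Put
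\[
\cost_X(n,d)=\sup\{\NCTD^X(\cL):\cL\mbox{ is u.r.e.\ and $(n,d)$-teachable}\}.
\]
\end{defn}

\noindent The teaching sets supplied by a teaching sequence do not clash, so $d$
examples suffice when there is no computational restriction.

The results do not depend on the details of this definition. All upper and lower
bounds will be proved for \emph{every} u.r.e.\ numbering of the family
concerned. The lower bounds assume nothing about the learner. The teachers in
the upper bounds give equal samples to equal sets, and each has a partial
$X$-recursive learner: on input $S$, search for an $i$ such that
$T(i)\subseteq S$ and $L_i$ is consistent with $S$.

\section{Upper Bounds}\label{sec:upper}

Throughout this section, fix a u.r.e.\ numbering $L_0,L_1,\ldots$ of a family
$\cL$. Equality of r.e.\ sets is $\Pi^0_2$. Hence $\emptyset''$ can list the
members of $\cL$ without repetition as $C_0,C_1,\ldots$, and can find for each
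$i$ the $t$ with $L_i=C_t$. It is thus enough to assign samples to the $C_t$.
For a finite family any assignment is a finite table, and both theorems below
are immediate. We assume that $\cL$ is infinite.

Call two points \emph{$t$-equivalent} if they belong to the same sets among
$C_0,\ldots,C_t$, and let $M_t$ consist of the least elements of the
$t$-equivalence classes. Nonemptiness of a Boolean combination of r.e.\ sets is
$\Sigma^0_2$, so $\emptyset''$ computes the finite set $M_t$ from $t$. In
particular, $\emptyset''$ can decide whether some sample of a given size is
consistent with $C_t$ and excludes given sets among $C_0,\ldots,C_{t-1}$, and
can find one if it exists.

The first theorem uses only this information about finite subfamilies. As in
online colouring \cite{kt81}, each new set is placed at the first level where it
fits. The teacher never finds out in which round the set is actually removed.

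\begin{thm}\label{thm:sum}
Suppose that $\cL$ has a teaching sequence
$((\cF_0,d_0),\ldots,(\cF_{n-1},d_{n-1}))$ of finite order. Then the numbering
has a $\emptyset''$-recursive teacher of order at most
\[
d_0+\cdots+d_{n-1}+\min\{n-1,\sqrt{8n}\}.
\]
\end{thm}

\begin{proof}
Fix an integer $q\geq1$. We grow a tree of finite strings of natural numbers.
Every node other than the root carries a sample, called its \emph{test}. Each
node $\sigma$ has from the outset a child $\sigma0$ whose test is empty. Further
children $\sigma1,\sigma2,\ldots$ may be created, in this order, and each of
these is \emph{owned} by the set that created it. Let $P_\sigma$ be the union of
the tests on the path from the root to $\sigma$, including that of $\sigma$.

The sets $C_0,C_1,\ldots$ are treated in turn, and each begins by
\emph{visiting} the root. Suppose that $C_t$ visits a node $\sigma$ of length
$m$.
\begin{description}
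\item[Case (i):] Some sample $B$ of size at most $d_m$ is consistent with $C_t$
and excludes all earlier visitors of $\sigma$. Then $C_t$ creates the next child
$\alpha$ of $\sigma$ and stops, without visiting $\alpha$. The owners of proper
prefixes of $\alpha$ are called the \emph{ancestors} of $C_t$. Let $A$ be the
set of ancestors consistent with $P_\sigma\cup B$. As long as some example
consistent with $C_t$ excludes at least $q$ members of $A$, add such an example
to $B$ and delete from $A$ the sets it excludes. The final $B$ is the test of
$\alpha$, and the final $A$ is denoted by $A_t$. The sample $T(C_t)$ consists of
$P_\alpha$ together with, for each member of $A_t$, one example that is
consistent with $C_t$ and excludes that member.
\item[Case (ii):] There is no such sample. Then $C_t$ goes on to visit the
existing child $\sigma j$ with the largest $j$ whose test is consistent with
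$C_t$. The child $\sigma0$ is always available.
\end{description}
All steps are recursive in $\emptyset''$, and $T(C_t)$ is consistent with $C_t$.

\smallskip\noindent\emph{Depth.}
Every visitor of a node of length $m$ belongs to $\bigcup_{j\geq m}\cF_j$. This
is clear for the root. If it holds for a node $\sigma$ of length $m$, then a
visitor of $\sigma$ that lies in $\cF_m$ falls under Case~(i), as its teaching
set shows. So the claim holds for the children of $\sigma$. Consequently no node
of length $n$ is visited. Every set stops, owns a node of length at most $n$,
and has at most $n-1$ ancestors.

\smallskip\noindent\emph{No clashes.}
Let $C$ and $C'$ own $\alpha$ and $\alpha'$, where $\alpha'$ precedes $\alpha$
lexicographically. We show that $T(C)$ excludes $C'$. If $\alpha'$ is a proper
prefix of $\alpha$, then $C'$ is an ancestor of $C$, and this holds by
construction. Otherwise $\alpha'$ extends $\sigma j'$ and $\alpha$ extends
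$\sigma j$ for some $\sigma$ and some $j'<j$. The test of $\sigma j$ is part of
$T(C)$. If $C'$ visited $\sigma$ before $\sigma j$ was created, then this test
excludes $C'$ by Case~(i). If $C'$ came later, then it moved to $\sigma j'$
although $\sigma j$ existed, so again the test excludes $C'$.

\smallskip\noindent\emph{Size.}
Consider the tests on the path to the node owned by $C_t$. The samples $B$ with
which they started contribute at most $d_0+\cdots+d_{n-1}$ examples. Each
example added afterwards excludes at least $q$ ancestors of $C_t$ that no
previous example on the path excludes. There are thus at most $(n-1)/q$ added
examples.

It remains to bound $|A_t|$. If $C_t$ has no ancestor, then $A_t$ is empty.
Otherwise let $C_u$ be the ancestor that owns the longest node, so that
$A_t\subseteq A_u\cup\{C_u\}$. Choose a point $x$ at which $C_t$ and $C_u$
differ. At most $q-1$ members of $A_t$ differ from $C_t$ at $x$, because the
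loop for $C_t$ has ended. The other members differ from $C_u$ at $x$ and hence
lie in $A_u$. There are at most $q-1$ of these, because the loop for $C_u$ has
ended. Therefore
\[
|T(C_t)|\leq d_0+\cdots+d_{n-1}+(n-1)/q+2q-2.
\]
The choices $q=1$ and $q=\lceil\sqrt{n/2}\,\rceil$ give the two bounds.\qed
\end{proof}

\noindent This teacher is even preference-based in the sense of \cite{grsz17}:
the learner may always choose the consistent set whose node is lexicographically
first.

To remove the dependence on $n$ one would like to use compactness. The obstacle
is that there is no evident bound on the points that occur in teaching sets. Two
extra examples provide such a bound.

\begin{thm}\label{thm:pa}
If $\RTD(\cL)\leq d$ and $X$ is PA over $\emptyset''$, then the numbering has an
$X$-recursive teacher of order at most $d+2$.
\end{thm}

\begin{proof}
Let $S_0,S_1,\ldots$ be non-clashing samples of size at most $d$ for
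$C_0,C_1,\ldots$. Obtain $S'_t$ from $S_t$ by replacing each point with the
$t$-equivalent point of $M_t$, keeping the labels. Say that $t$ \emph{cuts}
$s<t$ if there are $s$-equivalent points $x\in C_t$ and $y\notin C_t$. If $t$
cuts no $s$, put $S''_t=S'_t$. Otherwise take such $x$ and $y$ for the largest
$s$ that $t$ cuts. They can be chosen in $M_t$. Put
$S''_t=S'_t\cup\{(x,+),(y,-)\}$.

Each $S''_t$ is consistent with $C_t$. Let $s<t$. If $t$ cuts $s$, then the two
added points are $s$-equivalent, so $S''_t$ excludes $C_s$. If $t$ does not cut
$s$, then $C_t$ is a union of $s$-equivalence classes, so $S'_s$ excludes $C_t$
iff $S_s$ does. Also $S'_t$ excludes $C_s$ iff $S_t$ does. In neither case is
there a clash.

Consider the tree of finite non-clashing sequences of samples whose $t$th term
has size at most $d+2$, uses only points of $M_t$, and is consistent with $C_t$.
It is $\emptyset''$-recursive and $\emptyset''$-recursively bounded, and the
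$S''_t$ show that it is infinite. By Fact~\ref{fact:pa}, $X$ computes both
$\emptyset''$ and an infinite path, and hence a teacher.\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first show that the oracle in Theorem~\ref{thm:sum} cannot be weakened,
however many examples are allowed. A point is \emph{private} to a member of a
family if it belongs to that member and to no other. In the following families
many sets have a private point, but the teacher can be made to miss it.

\begin{thm}\label{thm:infinite}
There are a uniformly recursive family $\cA_1$ and a u.r.e.\ family $\cA_2$,
both $(2,1)$-teachable with positive examples, such that for $r\in\{1,2\}$,
\[
\emptyset^{(r-1)}\leq_T X\ \wedge\ \emptyset^{(r)}\not\leq_T X
\ \rightarrow\ \NCTD^X(\cA_r)=\infty .
\]
\end{thm}

\begin{proof}
Fix a predicate $P(a,s)$, recursive if $r=1$ and $\Pi^0_1$ if $r=2$, that holds
for exactly one $s$ when $a\in\emptyset^{(r)}$ and for no $s$ otherwise.

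\smallskip\noindent\emph{Construction.}
A \emph{row} is a tuple $\rho=(\ba,t,s_0,\ldots,s_{t-1})$, where $\ba$ is a
tuple of $2^m$ natural numbers for some $m\geq1$, and $t<2^m$. The row is
\emph{valid} if $P(a_i,s_i)$ holds for all $i<t$. Write $t[j]$ for the $j$th
binary digit of $t$. Let $Z$ be the set of all points $p_{\rho,s}$ such that
$\rho=(\ba,t,\ldots)$ is a row and $\neg P(a_t,s)$. Define
\[
L_\rho=\{b_{\ba,j,t[j]}:j<m\}\cup\{p_{\rho,s}:s\in\natnum\}\cup Z\cup
\begin{cases}
\emptyset&\mbox{if $\rho$ is valid;}\\
\{z_\rho,\bot\}&\mbox{otherwise.}
\end{cases}
\]
For $r=2$ let $\cA_2$ consist of all the $L_\rho$; this family is u.r.e. For
$r=1$ let $\cA_1$ consist of the $L_\rho$ with $\rho$ valid; this family is
uniformly recursive.

\smallskip\noindent\emph{Teachability.}
If $\rho$ is invalid, then $z_\rho$ is private to $L_\rho$. If $\rho$ is valid
and $P(a_t,s)$ holds, then $p_{\rho,s}$ is private to $L_\rho$. Put all these
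sets into $\cF_0$. For each $\ba$ at most one row remains, namely the valid row
whose $t$ is least with $a_t\notin\emptyset^{(r)}$. The remaining sets form
$\cF_1$, and each is taught by any one of its $b$-points.

\smallskip\noindent\emph{Lower bound.}
Suppose that $T$ is an $X$-recursive teacher of order at most $k$ for a u.r.e.\
numbering $L_0,L_1,\ldots$ of $\cA_r$. Choose $m\geq1$ with
$2^m>(2k+1)(4m+1)^k$, and let $R=2^m$. Let $Q(a,v)$ mean that $P(a,s)$ holds for
some $s>v$. Since $P$ is $X$-recursive, $Q$ is $X$-r.e. If a total $X$-recursive
$g$ satisfied $Q(a,g(a))$ for no $a$, then $X$ could decide whether
$a\in\emptyset^{(r)}$ by trying all $s\leq g(a)$. So $Q$ is as
Lemma~\ref{lem:predict} requires.

To compute $f_t(\ba)$, search for an index $i_t$ such that $L_{i_t}$ contains
$b_{\ba,j,t[j]}$ for all $j<m$ and, if $r=2$, does not contain $\bot$. This
search is effective in $X$. Output the largest $s$ such that a point of the form
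$p_{\rho,s}$ occurs in $T(i_t)$, or $0$ if there is none. If $\ba$ is $t$-good,
then there is exactly one valid row $\rho_t=(\ba,t,\ldots)$, and the search
returns an index of $L_{\rho_t}$.

The lemma yields an $R$-good $\ba$. For $t<R$ let $s_t$ satisfy $P(a_t,s_t)$,
and put $\pi_t=p_{\rho_t,s_t}$. Then
\[
L_{\rho_t}=\{b_{\ba,j,t[j]}:j<m\}\cup\{\pi_t\}\cup Z,
\]
and $\pi_t$ does not occur in $T(i_t)$, since $s_t>f_t(\ba)$. The restriction of
$T(i_t)$ to the $2m$ points $b_{\ba,j,0},b_{\ba,j,1}$ takes at most $(4m+1)^k$
values. Hence it is the same for some $2k+2$ values of $t$. Among these values,
$T(i_t)$ can exclude $L_{\rho_{t'}}$ only by containing $(\pi_{t'},-)$. This
accounts for at most $k(2k+2)$ of the $(k+1)(2k+1)$ pairs, so some pair
clashes.\qed
\end{proof}

\noindent We now show that the sum in Theorem~\ref{thm:sum} is unavoidable. The
argument rests on a finite game. Sets are presented one at a time, and every
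point that the teacher uses is \emph{frozen}: all later sets agree with the
current one at that point. The sample for the last set must then exclude all
earlier sets. Each set will have so many disjoint teaching sets that one of them
escapes freezing, and these teaching sets will be of almost no help against the
sets of other rounds.

Fix natural numbers $e_0,\ldots,e_{n-1}$ with sum $k\geq1$.

\begin{lem}\label{lem:design}
There are a number $R$, a finite set $Y$ and sets $B_0,\ldots,B_{R-1}\subseteq Y$
with the following structure. The set $\{0,\ldots,R-1\}$ is divided into
consecutive intervals $I_0,\ldots,I_{n-1}$, where $I_i$ is empty iff $e_i=0$.
The set $Y$ is partitioned into \emph{blocks}, each of which belongs to one
$t<R$, and each $t\in I_i$ has $kR+1$ blocks, all of size $e_i$. Writing $Y_i$
for the union of the blocks of the members of $I_i$, we have:
\begin{enumerate}[{\sc (i)}]
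\item If $D$ is a block of $t\in I_i$, then $D\subseteq B_t$,
$D\not\subseteq B_s$ for $s\in I_i\sm\{t\}$, and $D\cap B_s=\emptyset$ for all
$s$ in later intervals.
\item If $G'\subseteq G\subseteq Y_i\cup\cdots\cup Y_{n-1}$, $|G|\leq k$ and
$|G\cap Y_i|<e_i$, then $B_s\cap G=G'$ for some $s\in I_i\sm\{R-1\}$.
\end{enumerate}
These objects can be found effectively from $e_0,\ldots,e_{n-1}$.
\end{lem}

\begin{proof}
Let every nonempty interval have $N$ elements, where $N$ is large. For
$s\in I_i$ and a block $D$ of $t$, choose $B_s\cap D$ as follows, independently
for all pairs $(s,D)$. It is $D$ if $t=s$, and it is empty if $t$ lies in an
earlier interval. It is a uniformly random proper subset of $D$ if
$t\in I_i\sm\{s\}$, and a uniformly random subset of $D$ if $t$ lies in a later
interval. Then {\sc (i)} holds.

Fix $i$, $G$ and $G'$ as in {\sc (ii)}. At least $N-k-1$ elements
$s\in I_i\sm\{R-1\}$ have no block that meets $G$. For such an $s$ and a block
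$D$ that meets $G$, the event $B_s\cap D=G'\cap D$ has probability at least
$2^{-k}$. Here we use that $G'\cap D$ is a proper subset of $D$ when
$D\subseteq Y_i$. At most $k$ blocks meet $G$, so {\sc (ii)} fails for
$(i,G,G')$ with probability at most $(1-2^{-k^2})^{N-k-1}$. There are at most
$n(2|Y|+1)^k$ triples, and $|Y|\leq knN(knN+1)$. The total probability of
failure thus tends to $0$ as $N$ grows. Suitable objects exist, and exhaustive
search finds them.\qed
\end{proof}

\begin{defn}
A \emph{move} is a subset of $Y$ of size at most $k$. A \emph{history} is a
sequence $h=(G_0,\ldots,G_{t-1})$ of moves with $0\leq t<R$. The set
$C_h\subseteq Y$ is given by $y\in C_h\leftrightarrow y\in B_s$, where $s$ is
least such that $y\in G_s$, and $s=t$ if no move of $h$ contains $y$.
\end{defn}

\begin{lem}\label{lem:game}
Let $G_0,\ldots,G_{R-1}$ be moves with $|G_{R-1}|<k$, and put
$h_t=(G_0,\ldots,G_{t-1})$. Then there is an $s<R-1$ such that $C_{h_s}$ and
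$C_{h_{R-1}}$ agree on $G_s\cup G_{R-1}$.
\end{lem}

\begin{proof}
For $y\in\bigcup_tG_t$ let $\tau(y)$ be the least $t$ with $y\in G_t$. Then
$y\in C_{h_t}$ iff $y\in B_{\min\{t,\tau(y)\}}$. For any $s$, the sets $C_{h_s}$
and $C_{h_{R-1}}$ therefore agree at all $y$ with $\tau(y)\leq s$, and in
particular on $G_s$.

Since $|G_{R-1}|<k$, there is an $i$ with $|G_{R-1}\cap Y_i|<e_i$. Let
$G=G_{R-1}\cap(Y_i\cup\cdots\cup Y_{n-1})$. By
Lemma~\ref{lem:design}{\sc (ii)} there is an $s\in I_i\sm\{R-1\}$ with
$B_s\cap G=C_{h_{R-1}}\cap G$. It remains to consider $y\in G_{R-1}$ with
$\tau(y)>s$. At such a point $C_{h_s}$ agrees with $B_s$. If $y\in G$, we are
done by the choice of $s$. Otherwise $y\in Y_{i'}$ for some $i'<i$. By
Lemma~\ref{lem:design}{\sc (i)}, $y$ is then in neither $B_s$ nor $B_{\tau(y)}$,
and so it is in neither $C_{h_s}$ nor $C_{h_{R-1}}$.\qed
\end{proof}

\noindent In the next proof the moves are predicted by a partial
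$\emptyset''$-recursive function. A u.r.e.\ family has to approximate these
predictions, and it keeps a set for every failed attempt. The delicate point is
to prevent those sets from adding a round to the teaching sequence.

\begin{thm}\label{thm:lower}
For $n\geq2$ and $d\geq1$ there is an $(n,d)$-teachable family $\cH_{n,d}$,
u.r.e.\ uniformly in $n$ and $d$, such that $\NCTD^X(\cH_{n,d})\geq nd-1$
whenever $\emptyset''\leq_T X$ and $X$ is not PA over $\emptyset''$. For $d=1$
the teaching sequence uses only positive examples.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:design} with $e_0=d-1$ and $e_1=\cdots=e_{n-1}=d$, so that
$k=nd-1$. Identify the set $\Gamma$ of moves with an initial segment of
$\natnum$. Let $\psi(a)=\varphi^{\emptyset''}_a(a)$ if this value is defined and
lies in $\Gamma$, and let $\psi(a)$ be undefined otherwise.

\smallskip\noindent\emph{Construction.}
Let $\ba\in\natnum^R$, and let $h=(G_0,\ldots,G_{t-1})$ be a history. Call $h$
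\emph{confirmed} for $\ba$ if $\psi(a_s){\downarrow}=G_s$ for all $s<t$, and
\emph{refuted} if $\psi(a_s){\downarrow}\neq G_s$ for some $s<t$. These
conditions are mutually exclusive and $\Sigma^0_3$. Since being infinite is a
$\Pi^0_2$-complete property of r.e.\ sets, there are sets $V_0,V_1,\ldots$,
r.e.\ uniformly in $\ba$, $h$ and the subscript, such that
\begin{align*}
h\mbox{ is confirmed}&\leftrightarrow V_j\mbox{ is infinite for some even }j,\\
h\mbox{ is refuted}&\leftrightarrow V_j\mbox{ is infinite for some odd }j.
\end{align*}
Put $N_j=\sum_{i<j}|V_i|\in\natnum\cup\{\infty\}$. A \emph{row} is a tuple
$\rho=(\ba,h,j,v)$ with $j$ even, $v\in\natnum$ and $v\leq N_j$. It is
\emph{discarded} if $v<N_j$. Being a row and being a discarded row are r.e.\
conditions. The \emph{width} of $\rho$ is $w(\rho)=|V_j|$. Let
$Z=\{p_{\rho,l}:\rho\mbox{ is a row and }l<w(\rho)\}$, and define
\begin{align*}
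L_\rho={}&\{x_{\ba,y,l}:y\in C_h\wedge l<w(\rho)\}\cup
\{p_{\rho,l}:l\in\natnum\}\cup Z\\
&\cup\begin{cases}
\{z_\rho,\bot\}&\mbox{if $\rho$ is discarded;}\\
\emptyset&\mbox{otherwise.}
\end{cases}
\end{align*}
The family $\cH_{n,d}$ of all the $L_\rho$ is u.r.e., uniformly in $n$ and $d$.

A row that is not discarded is called \emph{short} if its width is finite and
\emph{full} otherwise. Such a row has $v=N_j<\infty$. If $j_0$ is least such
that $V_{j_0}$ is infinite, this forces $j\leq j_0$. Two facts follow.
\begin{enumerate}[(a)]
\item If $h$ is confirmed or refuted for $\ba$, then there are only finitely
many short rows $(\ba,h,j,v)$.
\item There is a full row $(\ba,h,j,v)$ iff $h$ is confirmed for $\ba$. It is
then unique, and its set is
$L_{\ba,h}=\{x_{\ba,y,l}:y\in C_h\wedge l\in\natnum\}\cup Z$.
\end{enumerate}

\smallskip\noindent\emph{Teachability.}
The set of a discarded row has the private point $z_\rho$, and that of a short
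row has the private point $p_{\rho,w(\rho)}$. Put all these sets into $\cF_0$.

Now fix $\ba$. Its confirmed histories are the prefixes $h_0,\ldots,h_m$ of a
longest one, where $h_t$ has length $t$. For each $t\leq m$ choose a block $D_t$
of $t$ that meets no move of $h_m$. This is possible because $t$ has $kR+1$
blocks. Then $C_{h_s}\cap D_t=B_s\cap D_t$ for all $s\leq m$. For $l\in\natnum$
put
\[
S_{t,l}=\{(x_{\ba,y,l},+):y\in D_t\}.
\]
By Lemma~\ref{lem:design}{\sc (i)}, this sample is consistent with $L_{\ba,h_t}$
and excludes $L_{\ba,h_s}$ whenever $s\neq t$ lies in the same interval as $t$
or in a later one. It also excludes the sets of all rows belonging to other
tuples.
\begin{description}
\item[Case (i):] $m\in I_0$. Put all the sets $L_{\ba,h_t}$ into $\cF_1$. Only
sets of full rows remain once $\cF_0$ is removed, so $S_{t,0}$ serves as a
teaching set.
\item[Case (ii):] $m\notin I_0$. Put $L_{\ba,h_t}$ into $\cF_i$, where
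$t\in I_i$. For $i\geq1$ the sample $S_{t,0}$, of size $d$, again serves as a
teaching set. Let $t\in I_0$. There are finitely many histories, so by (a) some
$l$ exceeds the width of every short row $(\ba,h,j,v)$ with $h$ confirmed or
refuted. The sample $S_{t,l}\cup\{(\bot,-)\}$ has size $d$ and is consistent
with $L_{\ba,h_t}$. It excludes the sets of those short rows, of all discarded
rows, of all other full rows, and of all rows of other tuples.

There remain the short rows $(\ba,h,j,v)$ with $h$ neither confirmed nor
refuted. Such an $h$ properly extends $h_m$. A point $y\in D_t$ lies in no move
of $h_m$, so $C_h$ agrees at $y$ with some $B_s$ with $s\geq m$. This $s$ lies
in a later interval than $t$, and so $y\notin C_h$. Hence $S_{t,l}$ excludes
these sets as well.
\end{description}
Thus $\cH_{n,d}$ is $(n,d)$-teachable. If $d=1$, then $I_0$ is empty and no
negative example has been used.

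\smallskip\noindent\emph{Lower bound.}
Suppose that $T$ is an $X$-recursive teacher of order less than $k$ for some
u.r.e.\ numbering of $\cH_{n,d}$. Let $Q(a,G)$ mean that
$\psi(a){\downarrow}=G$. This relation is $X$-r.e., and by
Fact~\ref{fact:pa}{\sc (ii)} it is as Lemma~\ref{lem:predict} requires. To
compute $f_t(\ba)$, first compute $h_t=(\psi(a_0),\ldots,\psi(a_{t-1}))$. If
this succeeds, then $L_{\ba,h_t}$ is in the family by (b), and $\emptyset''$
finds its least index $i_t$. Output the move
\[
f_t(\ba)=\{y\in Y:x_{\ba,y,l}\mbox{ occurs in $T(i_t)$ for some $l$}\}.
\]
The lemma yields an $\ba$ with $\psi(a_t)=f_t(\ba)$ for all $t<R$. Call this
move $G_t$; it has fewer than $k$ elements. Take $s<R-1$ as in
Lemma~\ref{lem:game}. The sets $L_{\ba,h_s}$ and $L_{\ba,h_{R-1}}$ are distinct,
since $S_{s,0}$ is consistent with the first and excludes the second. They
differ only at points $x_{\ba,y,l}$ with $y\notin G_s\cup G_{R-1}$, and no such
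point occurs in $T(i_s)$ or in $T(i_{R-1})$. This is a clash.\qed
\end{proof}

\section{Classification of Oracles}

The preceding two sections combine to give the main result.

\begin{thm}\label{thm:main}
Let $n\geq2$, $d\geq1$ and $X\subseteq\natnum$.
\begin{enumerate}[{\sc (i)}]
\item If $\emptyset''\not\leq_T X$, then $\cost_X(n,d)=\infty$.
\item If $\emptyset''\leq_T X$ and $X$ is not PA over $\emptyset''$, then
\[
nd-1\leq\cost_X(n,d)\leq nd+\min\{n-1,\sqrt{8n}\}.
\]
\item If $X$ is PA over $\emptyset''$, then $d\leq\cost_X(n,d)\leq d+2$.
\end{enumerate}
\end{thm}

\begin{proof}
For {\sc (i)}, apply Theorem~\ref{thm:infinite} with $r=1$ if
$\emptyset'\not\leq_T X$, and with $r=2$ otherwise. Part {\sc (ii)} follows from
Theorems~\ref{thm:sum} and~\ref{thm:lower}. The upper bound in {\sc (iii)} is
Theorem~\ref{thm:pa}. The lower bound is a counting argument from \cite{ksz19}.
The $d$-element subsets of $\{0,\ldots,m-1\}$ form a $(1,d)$-teachable family.
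A teacher must give them samples that remain distinct when restricted to these
$m$ points, and $\binom md>(2m+1)^{d-1}$ for large $m$.\qed
\end{proof}

\noindent When membership is decidable, the whole classification moves down by
one jump. In particular, a recursive teacher can still fail on a family that is
taught in two rounds with one example each.

\begin{thm}\label{thm:recursive}
Suppose that only uniformly recursive families and numberings are admitted in
the definitions of $\NCTD^X$ and $\cost_X$. Then Theorem~\ref{thm:main} holds
with $\emptyset'$ in place of $\emptyset''$, and with $nd$ in place of $nd-1$.
\end{thm}

\begin{proof}
For a uniformly recursive numbering, $\emptyset'$ decides equality of members
and nonemptiness of their Boolean combinations. So Section~\ref{sec:upper}
applies with $\emptyset'$ in place of $\emptyset''$. The family $\cA_1$ gives
{\sc (i)}, and the lower bound in {\sc (iii)} is unchanged.

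For the lower bound in {\sc (ii)}, repeat the proof of Theorem~\ref{thm:lower}
with $\emptyset'$ in place of $\emptyset''$ and with $e_0=d$, so that $k=nd$.
Confirmation and refutation are now $\Sigma^0_2$. We may therefore take
$V_j=\{l:(\forall l'\leq l)\,\Theta(\ba,h,j,l')\}$ for a recursive predicate
$\Theta$. The conditions $l<|V_j|$ and $v=N_j$ are then decidable. Omit the
discarded rows altogether. The resulting family is uniformly recursive. The
example $(\bot,-)$ is no longer needed, so all teaching sets still have size at
most $d$. The rest of the proof is unchanged.\qed
\end{proof}

\noindent If the length of the teaching sequence is not bounded, the middle class
of oracles fails too, and a single family shows this.

\begin{cor}\label{cor:single}
There is a u.r.e.\ family $\cU$ with $\RTD^+(\cU)=1$ such that the following are
equivalent for every $X$.
\begin{enumerate}[{\sc (i)}]
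\item $X$ is PA over $\emptyset''$.
\item $\NCTD^X(\cL)\leq\RTD(\cL)+2$ for every u.r.e.\ family $\cL$.
\item $\NCTD^X(\cU)<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Place copies of $\cA_1,\cA_2,\cH_{2,1},\cH_{3,1},\ldots$ on the disjoint domains
$\{\langle i,x\rangle:x\in\natnum\}$, and let $\cU$ be the union of these
families. All their teaching sets are single positive examples, so the teaching
sequences can be merged round by round. Thus $\RTD^+(\cU)=1$.

Theorem~\ref{thm:pa} shows that {\sc (i)} implies {\sc (ii)}, and {\sc (ii)}
clearly implies {\sc (iii)}. Suppose that a u.r.e.\ numbering of $\cU$ has an
$X$-recursive teacher of finite order $k$. All members of $\cU$ are nonempty, so
the indices of the members of any one copy form an r.e.\ set. Restricting the
teacher to these indices, and deleting the examples outside the domain of the
copy, gives a teacher for the copy. Hence $\NCTD^X$ is at most $k$ on each of
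the constituent families. Theorem~\ref{thm:infinite} gives
$\emptyset''\leq_T X$, and Theorem~\ref{thm:lower} with $n=k+2$ then gives
{\sc (i)}.\qed
\end{proof}

\noindent Finally, we return to the model of \cite{bgz16}. Call a teaching
sequence \emph{u.r.e.} if its families $\cF_i$ are u.r.e.\ uniformly in $i$.

\begin{cor}\label{cor:ure}
Every u.r.e.\ teaching sequence for $\cH_{n,d}$, of whatever length, has order
at least $nd-1$, although $\RTD(\cH_{n,d})\leq d$. The family $\cU$ has no
u.r.e.\ teaching sequence of finite order, although $\RTD^+(\cU)=1$.
\end{cor}

\begin{proof}
Let $\cL$ have a u.r.e.\ teaching sequence of finite order $k$. Given an index
of $L\in\cL$, the oracle $\emptyset''$ finds the $i$ with $L\in\cF_i$. Being a
teaching set for $L$ with respect to the u.r.e.\ family $\bigcup_{j\geq i}\cF_j$
is a $\Pi^0_2$ property, uniformly in the indices \cite{bgz16}. So $\emptyset''$
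also finds such a set of size at most $k$, and
$\NCTD^{\emptyset''}(\cL)\leq k$. As $\emptyset''$ is not PA over itself, the
claims follow from Theorem~\ref{thm:lower} and Corollary~\ref{cor:single}.\qed
\end{proof}

\section{Conclusion}

We have determined, for every oracle and up to additive terms, how many examples
are needed to teach the families that have a teaching sequence of given length
and order. Table~\ref{tab:summary} collects the bounds. For u.r.e.\ families the
last two ranges are disjoint as soon as $(n-1)d>3$, and the ratio of the two
bounds in the middle range tends to $1$ as $nd$ grows.

The exact additive terms remain open. We do not know whether $\sqrt{8n}$ can be
replaced by a constant. It would also be interesting to have the corresponding
classification for teachers that may use only positive examples. Our lower
bounds apply to such teachers, but both upper bounds use negative examples even
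when the given teaching sequence does not.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
Oracle $X$ & U.r.e., $A=\emptyset''$ & Uniformly recursive, $A=\emptyset'$\\
\hline\hline
$A\not\leq_T X$ & $\infty$ & $\infty$\\
\hline
$A\leq_T X$, not PA over $A$ & $[nd-1,\ nd+\sqrt{8n}\,]$ & $[nd,\ nd+\sqrt{8n}\,]$\\
\hline
PA over $A$ & $[d,\ d+2]$ & $[d,\ d+2]$\\
\hline
\end{tabular}
\smallskip
\caption{Worst-case number of examples needed by an $X$-recursive teacher on
$(n,d)$-teachable families, for $n\geq2$ and $d\geq1$ (Theorems~\ref{thm:main}
and~\ref{thm:recursive}).}\label{tab:summary}
\end{table}

\end{document}
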